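\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\T}{\intercal}
\newcommand{\tr}[1]{\mathrm{tr}\left[#1\right]}
\newcommand{\lmin}{\underline{\lambda}}
\newcommand{\lmax}{\overline{\lambda}}

\title{A Short Proof of Linear Convergence of Policy Optimization for the Kalman Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The steady-state Kalman gain minimizes the mean-squared error in predicting the output of a linear system. A theorem of Talebi, Taghvaei and Mesbahi states that, for an observable system with positive definite noise covariances, Gradient Descent (GD) on this error converges linearly from every stabilizing gain. This paper gives a short and self-contained proof, with the same hypotheses, stepsizes and conclusions. The main difficulty is to show that a bound on the cost keeps the gain bounded and the closed-loop observability Gramian away from singularity. We resolve it with one inequality: in the norm defined by this Gramian, the size of the \emph{open-loop} matrix is controlled by the cost. Closed-loop stability, compactness of the sublevel sets, and an explicit lower bound on the Gramian follow at once. A standard cost-difference identity and the usual descent argument complete the proof.
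\end{abstract}

\section{Introduction}
Under the duality between control and estimation~\cite{kalman}, a constant filter gain is a feedback policy for an adjoint system, and its prediction error is a Linear Quadratic Regulator (LQR) cost. Talebi, Taghvaei and Mesbahi~\cite{ttm22} used this correspondence to treat the Kalman gain as a policy to be learned. Their main theorem states that GD finds this gain at a linear rate. Our purpose is to give a short proof of that theorem.

The motivating setting is a known linear model with unknown noise covariances, a classical subject of adaptive filtering~\cite{mehra}. The output prediction error is a natural objective there, since its gradient can be estimated from measurements alone. The resulting stochastic algorithm is analyzed in~\cite{ttm23}, on the basis of the properties of the cost that we prove below.

For LQR, convergence of first-order methods rests on coercivity and gradient dominance of the cost~\cite{fazel,bu,fatkhullin}. The standard proofs of both use a positive definite covariance of the initial state. Its counterpart in estimation is $H^\T H$, where $H$ is the observation matrix, and it is singular whenever there are fewer outputs than states. Semidefinite covariances are treated in~\cite{watanabe}, under an additional condition and on compact sets of gains. Some further structure is needed: for continuous-time LQR with a singular covariance, the gradient flow can reach the stability boundary in finite time~\cite{liu}.

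In~\cite{ttm22}, coercivity is derived from the observability matrix of the closed loop, an argument that is incomplete for large gains (Remark~\ref{rem:gap}). The work closest to ours is that of Belabbas and Olshevsky, who prove coercivity of the same cost by separating two cases~\cite[Lemma~5.1]{belabbas}. They treat bounded gains through eigenvectors, and unbounded gains through a subsequence of normalized gains and an expansion of the powers of the closed-loop matrix. They then obtain a rate for the gradient flow of a related filter, using compactness and a local expansion at the optimum. Simpson and Diehl~\cite{simpson} prove uniqueness of the stationary point on a set of gains that is assumed to be uniformly stable.

Our contribution is to replace the coercivity analysis by the inequality
\[
A^\T Y_{(L)}A\preccurlyeq \frac{J(L)}{\lmin(R)}\,Y_{(L)},
\]
where $A$ is the open-loop matrix, $J(L)$ and $Y_{(L)}$ are the cost and the observability Gramian of the gain $L$, and $R$ is the measurement noise covariance. It takes one application of the Cauchy--Schwarz inequality. It also brings the observability of $(A,H)$ to bear directly, so the proof needs no eigenvectors, no subsequences of gains, and no distinction between bounded and unbounded gains. The other steps are known arguments, which we credit and prove in full. Beyond elementary linear algebra and calculus, we use only the unique solvability of the Lyapunov equation for a Schur stable matrix.

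We set up the problem in \S\ref{sec:problem}, state the results in \S\ref{sec:theory}, and conclude in \S\ref{sec:conclusion}. All proofs are in the Appendix.

\section{Background and Problem Formulation}\label{sec:problem}
Let the state $x(t)\in\bR^n$ and the output $y(t)\in\bR^m$ obey
\[
x(t+1)=Ax(t)+\xi(t),\qquad y(t)=Hx(t)+\omega(t),
\]
where $\xi$ and $\omega$ are mutually uncorrelated zero-mean white noises with constant covariances $Q$ and $R$. We work throughout under the hypothesis of~\cite{ttm22}.

\begin{assumption}\label{as:main}
$Q\succ0$, $R\succ0$, and $(A,H)$ is observable, that is, $Hx=HAx=\dots=HA^{n-1}x=0$ only for $x=0$.
\end{assumption}

We write $\lmin$ and $\lmax$ for the extreme eigenvalues of a symmetric matrix, and put $r\coloneqq\lmin(R)$. Gradients refer to the inner product $\langle M,N\rangle=\tr{M^\T N}$. For $Y\succcurlyeq0$ and a vector or matrix $M$, we use the seminorm $\|M\|_Y\coloneqq\|Y^{1/2}M\|_F$.

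\subsubsection{The prediction error of a constant gain}
A gain $L\in\bR^{n\times m}$ defines the filter
\[
\hat x(t+1)=A\hat x(t)+L(y(t)-H\hat x(t)).
\]
Let $A_L\coloneqq A-LH$, and let $\cS\coloneqq\{L:\rho(A_L)<1\}$ be the open set of stabilizing gains. For $L\in\cS$, the steady-state error covariance $X_{(L)}\succcurlyeq0$ is the unique solution of
\begin{equation}\label{eq:X}
X=A_LXA_L^\T+Q+LRL^\T .
\end{equation}
The objective is the steady-state mean of $\|y-H\hat x\|^2$, namely
\begin{equation}\label{eq:J}
J(L)=\tr{X_{(L)}H^\T H}+\tr{R}.
\end{equation}

\subsubsection{The dual form of the cost}
Writing the solution of~\eqref{eq:X} as a series gives
\begin{equation}\label{eq:series}
J(L)=\tr{R}+\sum_{t=0}^\infty\big\|HA_L^t(Q+LRL^\T)^{1/2}\big\|_F^2 .
\end{equation}
We use~\eqref{eq:series} to define $J(L)\in(0,\infty]$ for \emph{every} gain, and set
\[
\cS_\alpha\coloneqq\{L\in\bR^{n\times m}:J(L)\le\alpha\},\qquad 0<\alpha<\infty .
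\]
Proposition~\ref{prop:coercive} will show that this adds no gains outside $\cS$.

If $J(L)<\infty$, then $Q\succ0$ forces $\sum_t\|HA_L^t\|_F^2<\infty$. Hence the observability Gramian
\[
Y_{(L)}\coloneqq\sum_{t=0}^\infty(A_L^\T)^tH^\T HA_L^t
\]
exists, and it satisfies
\begin{align}
Y_{(L)}&=A_L^\T Y_{(L)}A_L+H^\T H,\label{eq:Y}\\
J(L)&=\tr{Y_{(L)}(Q+LRL^\T)}+\tr{R}.\label{eq:dual}
\end{align}
On $\cS$, equations~\eqref{eq:X} and~\eqref{eq:Y} are nonsingular linear systems whose coefficients are polynomial in $L$. By Cramer's rule, $X_{(L)}$, $Y_{(L)}$ and $J(L)$ are therefore smooth on $\cS$.

\section{Theoretical Analysis}\label{sec:theory}

\subsubsection{Coercive property}
The first result contains the new step, and its proof is the only place where observability is used.

\begin{proposition}\label{prop:coercive}
Every $L\in\cS_\alpha$ satisfies
\begin{equation}\label{eq:key}
A^\T Y_{(L)}A\preccurlyeq(\alpha/r)\,Y_{(L)}
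\end{equation}
and
\begin{equation}\label{eq:W}
Y_{(L)}\succcurlyeq W_\alpha\coloneqq\frac1n\sum_{t=0}^{n-1}\Big(\frac r\alpha\Big)^{t}(HA^t)^\T HA^t\succ0 .
\end{equation}
Moreover, $\cS_\alpha$ is a compact subset of $\cS$.
\end{proposition}

In particular, $J(L)\to\infty$ as $L\to\partial\cS$ or $\|L\|_F\to\infty$. Also, for non-empty $\cS_\alpha$,
\[
\kappa_\alpha\coloneqq\inf_{L\in\cS_\alpha}\lmin(Y_{(L)})\ \ge\ \lmin(W_\alpha)>0 .
\]

\begin{remark}
It is classical that lower bounds on observability Gramians survive a \emph{bounded} output injection~\cite{sastry,zhang}. Here no bound on $L$ is available beforehand. We therefore measure $L$ in the seminorm of its own Gramian, which is what the cost~\eqref{eq:dual} controls. A cost-dependent Gramian bound of a similar kind, for LQR with history-dependent policies, appears in~\cite[Lemma~C.2]{fujinami}.
\end{remark}

\begin{remark}\label{rem:gap}
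The proof of~\cite[Proposition~2]{ttm22} handles $\|L\|_F\to\infty$ through the estimate $J(L)\ge r\,\mu(L)\|L\|_F^2$. Here $\mu(L)\le\lmin(Y_{(L)})$ is the least eigenvalue of a finite-horizon Gramian of $(A_L,H)$. This lower bound need not diverge. In $\bR^3$, take the observable pair $A=e_1e_2^\T$, $H=[\,e_1\ \ e_3\,]^\T$, and the gain $L=[\,0\ \ {-s}e_1\,]$ with $s\in\bR$. Then $A_L=e_1(e_2+se_3)^\T$ is nilpotent, so $L\in\cS$. The vector $x=se_2-e_3$ has $A_Lx=0$ and $x^\T Y_{(L)}x=1$. Hence $\lmin(Y_{(L)})\le1/(1+s^2)$, while $\|L\|_F^2=s^2$. The example also shows that the bound~\eqref{eq:W} has to depend on $\alpha$.
\end{remark}

\subsubsection{Gradient dominance property}
The next result comes from a single cost-difference identity, which we use three times. This identity and the completion of the square are the duals of the LQR arguments of Fazel et al.~\cite{fazel}. The underlying matrix computation goes back at least to Hewer~\cite{hewer}, and it is also used in~\cite{ttm22}. For $L\in\cS$, put
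\[
E_{(L)}\coloneqq LR-A_LX_{(L)}H^\T .
\]

\begin{proposition}\label{prop:graddom}
On $\cS$ we have $\nabla J(L)=2Y_{(L)}E_{(L)}$. If $\cS_\alpha$ is non-empty, then $J$ has a unique minimizer $L^*$, and
\begin{equation}\label{eq:Lstar}
L^*=AX_{(L^*)}H^\T\big(R+HX_{(L^*)}H^\T\big)^{-1}.
\end{equation}
Furthermore, every $L\in\cS_\alpha$ satisfies
\begin{equation}\label{eq:PL}
c_3\|L-L^*\|_F^2\le J(L)-J(L^*)\le\frac{\|\nabla J(L)\|_F^2}{c_1},
\end{equation}
where
\begin{equation}\label{eq:const}
c_1=\frac{4r\kappa_\alpha^2}{\lmax(Y_{(L^*)})},\qquad c_3=r\kappa_\alpha .
\end{equation}
\end{proposition}

Substituting~\eqref{eq:Lstar} into~\eqref{eq:X} shows that $X_{(L^*)}$ is a stabilizing solution of the algebraic Riccati equation. Thus $L^*$ is the steady-state Kalman gain.

\begin{remark}
The names $c_1$ and $c_3$ follow~\cite[Proposition~3]{ttm22}. Our $c_3$ is the constant found there. Our $c_1$ is twice as large, because we omit a further term of that proposition which the convergence theorem does not use. The gradient is printed in~\cite{ttm22} with the opposite sign.
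\end{remark}

\subsection{Gradient Descent (GD)}
We now turn to the iteration
\[
\text{[GD]}\qquad L_{k+1}=L_k-\eta\nabla J(L_k),\qquad k\ge0 .
\]
As noted in~\cite{ttm22}, smoothness and compactness already provide the constant that limits the stepsize $\eta$.

\begin{lemma}\label{lem:lipschitz}
There is a constant $\ell=\ell(\alpha)>0$ such that, for all $L,K\in\cS_\alpha$,
\begin{equation}\label{eq:lip}
\|\nabla J(L)-\nabla J(K)\|_F\le\ell\,\|L-K\|_F .
\end{equation}
\end{lemma}

The following is~\cite[Theorem~1]{ttm22}. We state it for every admissible choice of the constants, so that it does not depend on how they are estimated.

\begin{theorem}\label{thm:gd}
Let Assumption~\ref{as:main} hold and let $L_0\in\cS_\alpha$. Let $c_1,c_3,\ell$ be any positive constants for which~\eqref{eq:PL} and~\eqref{eq:lip} hold on $\cS_\alpha$, such as those given by~\eqref{eq:const} and Lemma~\ref{lem:lipschitz}. Then, for every fixed $\eta\in(0,1/\ell]$, the GD iterates remain in $\cS_\alpha\subset\cS$, and for all $k\ge0$,
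\begin{align*}
J(L_k)-J(L^*)&\le\big[\alpha-J(L^*)\big]\Big(1-\frac{\eta c_1}2\Big)^k,\\
\|L_k-L^*\|_F^2&\le\frac{\alpha-J(L^*)}{c_3}\Big(1-\frac{\eta c_1}2\Big)^k .
\end{align*}
\end{theorem}

The passage from~\eqref{eq:PL} and~\eqref{eq:lip} to a linear rate is Polyak's~\cite{polyak}. Since $\cS_\alpha$ need not be convex, one must also check that each step stays inside it. We do so by a continuation argument, as in~\cite{ttm22,fatkhullin}.

\section{Conclusions}\label{sec:conclusion}
We have proved the linear convergence of GD to the Kalman gain from one inequality for the observability Gramian, one identity for the cost, and the standard descent argument. The inequality replaces the earlier coercivity arguments. It also yields explicit admissible values of $c_1$ and $c_3$, since $\kappa_\alpha$ may be replaced in~\eqref{eq:const} by $\lmin(W_\alpha)$. We have not estimated $\ell(\alpha)$, as the theorem holds for any valid value. A sharp estimate would be useful for choosing stepsizes in practice.

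\appendix

\subsection{Proof of Proposition~\ref{prop:coercive}}
\begin{proof}
Let $L\in\cS_\alpha$ and $Y=Y_{(L)}$. Equations~\eqref{eq:dual} and~\eqref{eq:Y} give
\[
1+\|L\|_Y^2\le\alpha/r,\qquad \|A_Lx\|_Y^2+\|Hx\|^2=\|x\|_Y^2
\]
for all $x\in\bR^n$. Since $A=A_L+LH$, the triangle and Cauchy--Schwarz inequalities yield
\[
\|Ax\|_Y\le\|A_Lx\|_Y+\|L\|_Y\|Hx\|\le\sqrt{\alpha/r}\;\|x\|_Y ,
\]
which is~\eqref{eq:key}. Consequently,
\[
\|HA^tx\|^2\le\|A^tx\|_Y^2\le(\alpha/r)^t\|x\|_Y^2 .
\]
Multiplying by $(r/\alpha)^t$ and averaging over $t=0,\dots,n-1$ gives $Y\succcurlyeq W_\alpha$. Observability gives $W_\alpha\succ0$.

Now $\|A_L^tx\|_Y^2=\sum_{j\ge t}\|HA_L^jx\|^2$ is the tail of a convergent series, and $Y\succ0$. Hence $A_L^t\to0$, that is, $L\in\cS$. The set $\cS_\alpha$ is bounded, because $\lmin(W_\alpha)\|L\|_F^2\le\|L\|_Y^2\le\alpha/r$. It is closed, because it is the set on which all partial sums of~\eqref{eq:series}, which are continuous in $L$, are at most $\alpha$.
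\end{proof}

\subsection{Proof of Proposition~\ref{prop:graddom}}
\begin{proof}
Let $L,K\in\cS$. Write $\Delta=K-L$, $X=X_{(L)}$, $E=E_{(L)}$, and $N=R+HXH^\T\succcurlyeq rI$. Expanding with $A_K=A_L-\Delta H$ and using~\eqref{eq:X}, we get
\begin{multline*}
A_KXA_K^\T-X+Q+KRK^\T\\
=E\Delta^\T+\Delta E^\T+\Delta N\Delta^\T .
\end{multline*}
Multiply by $Y_{(K)}$ and take the trace. By~\eqref{eq:Y}, the first two terms on the left give $-\tr{XH^\T H}=\tr{R}-J(L)$. By~\eqref{eq:dual}, the other two give $J(K)-\tr{R}$. Therefore
\begin{equation}\label{eq:diff}
J(K)-J(L)=2\langle Y_{(K)}E,\Delta\rangle+\tr{Y_{(K)}\Delta N\Delta^\T},
\end{equation}
and the last term is at least $r\|\Delta\|_{Y_{(K)}}^2$.

First, let $K\to L$ in~\eqref{eq:diff}. By continuity of $Y_{(K)}$, we obtain $\nabla J(L)=2Y_{(L)}E$. Let $L^*$ minimize $J$ on the compact set $\cS_\alpha$, and hence globally, and put $Y^*=Y_{(L^*)}$. Since $\cS$ is open, $\nabla J(L^*)=0$. Since $Y^*\succ0$, this means $E_{(L^*)}=0$, which is~\eqref{eq:Lstar}.

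Second, for $L\in\cS_\alpha$, use~\eqref{eq:diff} with $(L^*,L)$ in place of $(L,K)$. The linear term vanishes, so
\[
J(L)-J(L^*)\ge r\|L-L^*\|_{Y_{(L)}}^2\ge r\kappa_\alpha\|L-L^*\|_F^2 .
\]
This proves the left inequality in~\eqref{eq:PL} and the uniqueness of $L^*$.

Third, use~\eqref{eq:diff} with $K=L^*$ and complete the square:
\begin{align*}
J(L)-J(L^*)&\le2\|E\|_{Y^*}\|\Delta\|_{Y^*}-r\|\Delta\|_{Y^*}^2\\
&\le\|E\|_{Y^*}^2/r\ \le\ \lmax(Y^*)\|E\|_F^2/r .
\end{align*}
As $\|\nabla J(L)\|_F=2\|Y_{(L)}E\|_F\ge2\kappa_\alpha\|E\|_F$, the right inequality in~\eqref{eq:PL} follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lipschitz}}
\begin{proof}
Cover the compact set $\cS_\alpha$ by finitely many open balls with closures in $\cS$. The smooth map $\nabla J$ is Lipschitz on each ball, and there is $\delta>0$ such that any two points of $\cS_\alpha$ at distance less than $\delta$ lie in a common ball. For all other pairs, the difference quotient is at most $2\max_{\cS_\alpha}\|\nabla J\|_F/\delta$.
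\end{proof}

\subsection{Proof of Theorem~\ref{thm:gd}}
\begin{proof}
If $\alpha=J(L^*)$, then $\cS_\alpha=\{L^*\}$ and there is nothing to prove. Otherwise $\cS_\alpha$ contains gains $L\ne L^*$, by continuity of $J$. Take any such $L$. Then $G\coloneqq\nabla J(L)\ne0$ by~\eqref{eq:PL}. Put $\phi(s)=J(L-sG)$.

Since $\cS_\alpha$ is closed, there is a largest $\tau\in[0,\eta]$ such that $L-sG\in\cS_\alpha$ for all $s\in[0,\tau]$. These gains lie in the open set $\cS$, where $J$ is smooth, and~\eqref{eq:lip} gives
\[
\phi'(s)=-\langle\nabla J(L-sG),G\rangle\le-(1-\ell s)\|G\|_F^2
\]
for $s\in[0,\tau]$. If $\tau<\eta\le1/\ell$, then $\phi'(\tau)<0$. Hence $\phi(s)<\phi(\tau)\le\alpha$ for all $s$ slightly larger than $\tau$, contradicting maximality. So $\tau=\eta$ and $L-\eta G\in\cS_\alpha$.

Integrating over $[0,\eta]$ gives $\phi(\eta)\le J(L)-\frac\eta2\|G\|_F^2$. By~\eqref{eq:PL},
\[
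0\le J(L-\eta G)-J(L^*)\le\Big(1-\frac{\eta c_1}2\Big)\big[J(L)-J(L^*)\big].
\]
In particular, $1-\eta c_1/2\ge0$. The same estimate holds trivially at the fixed point $L=L^*$. Induction on $k$, starting from $J(L_0)\le\alpha$, proves the first bound of the theorem. The second follows from the left inequality in~\eqref{eq:PL}.
\end{proof}

\end{document}
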